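\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tw}{\widetilde{\omega}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Ordering-Flexible Navigation on Closed Manifolds: A Lipschitz Parametrization with a Global Safety Margin Exists Exactly for Flat Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coordinated guiding vector field (CGVF) steers robots along an $m$-dimensional manifold without prescribing their ordering. The robots interact in virtual coordinates, which a parametrization maps onto the manifold. Existing guarantees separate the virtual coordinates, not the robots. We determine when the robots themselves can be kept apart on a closed connected manifold with $m\ge2$.

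Suppose that the steady-state distance between robots must have a positive lower bound, uniform over all admissible initial states of the robots and the virtual target. We prove that some parametrization with bounded derivative achieves this under the CGVF if and only if the manifold is homeomorphic to a flat manifold. The answer is the same for any number of virtual coordinates. It is also the same if the CGVF may be replaced by any law that depends continuously on the initial state, settles near the target uniformly on compact sets, and is either anonymous or free of virtual overlaps.

If the target starts in a virtual ball of radius $\rho$, and the derivative bound and a sufficiently large formation size are fixed, the best margin on every other manifold is $O(\rho^{-1/(m+1)})$. Its exact order is $1/\rho$ on non-aspherical manifolds, such as spheres and $SO(3)$, and $(\log\rho)/\rho$ on hyperbolic manifolds. The proofs rest on a new rigidity theorem of Hopf type. Finally, the obstruction disappears on every closed manifold if the ordering is prescribed, or if the chart travels with the target.
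\end{abstract}

\section{Introduction}

Inspection, escort and monitoring tasks often require a robot team to travel along a curved surface or a higher-dimensional manifold. Virtual coordinates make such tasks tractable. The team forms a pattern in a Euclidean parameter space, a fixed parametrization carries the pattern to the manifold, and no geodesic distance has to be computed. This is useful only if robots that are apart in the parameter space are also apart physically. We identify the closed manifolds on which that can be guaranteed.

\subsection{Related Works}

Topology limits the global convergence of guiding vector fields \cite{YLAC}. A virtual coordinate removes this limitation for paths \cite{YMLC}, and exchanging virtual coordinates coordinates robots with prescribed displacements \cite{YMSC}. Replacing the displacements by attraction and repulsion gives ordering-flexible navigation, first on paths \cite{HuPath} and then on surfaces \cite{HuSurf}. Hu, Yao and Cao \cite{MOFM} extended this design to $m$-dimensional manifolds under the name MOFM-Nav. The results of \cite{HuSurf,MOFM} assume a parametrization with bounded derivatives and keep the virtual coordinates at a safe distance. They do not determine when a physical distance follows.

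A different topological limitation concerns transients. In the plane, no locally Lipschitz static feedback of relative positions stabilizes a prescribed shape without collisions from every collision-free state \cite{Ryzhov}. The obstruction found here concerns the steady state, and it persists even if transient physical collisions are allowed.

The closest mathematical results descend from Hopf's theorem \cite{Hopf}: a continuous map from a closed Riemannian $m$-manifold to $\R^m$ identifies the endpoints of some geodesic of any prescribed length. Akopyan, Karasev and Volovikov \cite[Thm.~4.1]{AKV} allowed any open $m$-manifold as the target, for lengths up to the injectivity radius. They join nearby points of a fiber into a graph and track the parity of its vertex degrees. Our Lemma~\ref{lem:parity} is a version of that idea. In our problem the domain is $\R^m$ and the target is closed. The conclusion then fails for the torus, and the task is to find all the exceptions.

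\subsection{Contribution}

We consider closed connected manifolds of dimension $m\ge2$ and teams of at least two robots. There are three contributions.
\begin{enumerate}
\item We prove that a parametrization with bounded derivative and a global steady-state margin exists exactly when the manifold is homeomorphic to a flat one (Theorem~\ref{thm:class}). Here ``global'' includes the initial virtual coordinates of the target. The result holds for the CGVF and for the class of continuous ordering-flexible laws in Definitions~\ref{def:law} and~\ref{def:margin}. The parametrization may have arbitrary folds, poles and branch points.
\item We bound the margin on all remaining manifolds when the target starts in a bounded virtual region, for a fixed derivative bound and formation size. The bounds have the exact order on non-aspherical and on hyperbolic manifolds, where the CGVF attains them (Theorem~\ref{thm:rates}).
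\item We show that the obstruction comes from combining a flexible ordering with a fixed chart. Giving up either one yields a uniform steady-state margin on every closed manifold (Proposition~\ref{prop:fixed} and Theorem~\ref{thm:roll}).
\end{enumerate}
The main new steps are Lemmas~\ref{lem:bounded} and~\ref{lem:aspherical}. The first counts closed chains of nearly colliding points modulo two, and uses the count to bound the components of preimages in the universal cover. The second deduces that the homology of the universal cover vanishes. Together they also yield a Hopf-type theorem that does not mention robots (Corollary~\ref{cor:hopf}).

\subsection{Notation}

The Euclidean norm and the operator norm are written $\|\cdot\|$. The open Euclidean ball of radius $\rho$ about the origin is $B_\rho$, and $df$ is the differential of $f$. Homology has integer coefficients.

Section~\ref{sec:pre} collects the building blocks, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:obs} proves the obstruction. Section~\ref{sec:design} constructs parametrizations and controllers, and Section~\ref{sec:main} derives the theorems. Section~\ref{sec:con} concludes.

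\section{Preliminaries}\label{sec:pre}

\subsection{Multi-Robot System}

There are $N\ge2$ robots with dynamics $\dot x_i=u_i\in\R^n$. Robot $i$ carries virtual coordinates $\omega_i\in\R^k$. As in \cite{MOFM}, a virtual target moves according to
\begin{equation}\label{eq:target}
\omega_*(t)=\omega_*(0)+tv_0,\qquad v_0=(-1)^n(1,\dots,1)^{\sf T}.
\end{equation}
Write $\tw_i=\omega_i-\omega_*$. Fix a safe radius $r$ and a sensing radius $R$ with $0<r<R$. An initial state, consisting of $\omega_*(0)$ and all $x_i(0),\omega_i(0)$, is \emph{admissible} if $\|\omega_i(0)-\omega_j(0)\|>r$ for $i\ne j$.

\subsection{$m$-D Manifold}

Throughout, $\M\subset\R^n$ is a smooth connected submanifold of dimension $m\ge2$ that is closed, meaning compact and without boundary. Let $d_\M$ be its geodesic distance and $\Pi$ the smooth nearest-point projection onto $\M$ from a tubular neighborhood. Let $Y$ be the universal cover of $\M$, with the lifted distance $d_Y$ and open balls $B_Y(p,A)$.

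The manifold is \emph{aspherical} if $Y$ is contractible, and \emph{hyperbolic} if it admits a metric of constant curvature $-1$. It has \emph{flat topology} if it is homeomorphic to a closed Riemannian manifold of zero curvature. These properties do not depend on the embedding. For example, a torus of revolution has flat topology.

\begin{definition}
A \emph{parametrization} is a $C^2$ map $f$ from $\R^k$ onto $\M$ with $\|df\|\le L$ for some $L\in(0,\infty)$.
\end{definition}

Surjectivity forces $k\ge m$. The derivative bound is part of Assumption A4 of \cite{MOFM}. That assumption also bounds the second derivatives, as do all the parametrizations that we construct.

\subsection{Coordinated GVF}

Let $\alpha(s)=(R-s)^2/(s-r)^2$ on $(r,R]$ and $\alpha(s)=0$ for $s>R$. Fix gains $c_i>0$ and positive diagonal matrices $K_i$. On configurations with all mutual distances greater than $r$, define
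\[
U(\tw)=\frac12\sum_i c_i\|\tw_i\|^2+\sum_{i<j}\int_{\|\tw_i-\tw_j\|}^{\infty}\alpha(s)\,ds .
\]
With $\Phi_i=x_i-f(\omega_i)$, the CGVF of \cite{MOFM} is
\begin{equation}\label{eq:cgvf}
u_i=df(\omega_i)v_0-K_i\Phi_i,\qquad
\dot\omega_i=v_0+df(\omega_i)^{\sf T}K_i\Phi_i-\nabla_iU(\tw).
\end{equation}
We need a uniform form of its convergence. The Lyapunov function is that of \cite{HuSurf,MOFM}.

\begin{lemma}\label{lem:cgvf}
Every critical point of $U$ satisfies $\|\tw_i\|\le(N-1)R$. Every solution of \eqref{eq:cgvf} with an admissible initial state exists for all $t\ge0$, keeps $\|\omega_i-\omega_j\|>r$, and satisfies $\Phi_i\to0$ and $\nabla U\to0$. There is a constant $D_0$, independent of $f$, such that the solutions from any compact set of admissible initial states satisfy $\|\tw_i\|\le D_0$ after a common time. The statements about $\tw$ also hold for the flow $\dot{\tw}=-\nabla U$.
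\end{lemma}

\begin{proof}
At a critical point, join $i$ and $j$ when $\|\tw_i-\tw_j\|<R$. Summing $\nabla_iU=0$ over a component of this graph gives $\sum c_i\tw_i=0$. The convex hull of the component therefore contains $0$, and its diameter is at most $(N-1)R$. This proves the first claim. The identity $\sum_i\tw_i^{\sf T}\nabla_iU=0$ reads
\[
\sum_{i<j}\alpha(\|\tw_i-\tw_j\|)\,\|\tw_i-\tw_j\|=\sum_ic_i\|\tw_i\|^2 .
\]
It keeps the distances away from $r$. Hence all critical values of $U$ lie below some $V_0<\infty$.

The function $V(\Phi,\tw)=\frac12\sum_i\Phi_i^{\sf T}K_i\Phi_i+U(\tw)$ has compact sublevel sets, because $\int_r^R\alpha=\infty$. From $\dot\Phi_i=-K_i\Phi_i-df(\omega_i)\dot{\tw}_i$ and $\|\nabla_iU\|\le\|\dot{\tw}_i\|+L\|K_i\Phi_i\|$ we obtain
\[
\dot V=-\sum_i\big(\|K_i\Phi_i\|^2+\|\dot{\tw}_i\|^2\big)\le-\frac{\|\nabla V\|^2}{2+L^2}.
\]
So $(\Phi,\tw)$ stays in a compact set and has bounded velocity. Barbalat's lemma gives $\nabla V\to0$. On each compact set $\{V_0\le V\le V_1\}$ the gradient is bounded away from zero, so solutions with $V(0)\le V_1$ enter $\{V\le V_0\}$ by a common time. Take $D_0=(2V_0/\min_ic_i)^{1/2}$. For the gradient flow, repeat the argument with $V=U$.
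\end{proof}

From now on, $D_0$ denotes this constant for $k=m$.

\subsection{Tools from Topology}

Besides textbook transversality and Brouwer degree, we use the following published results.

\textbf{T1} (Degree \cite{Hirsch,Hatcher}). Let $G:Z\to\Omega$ be a proper $C^2$ map between boundaryless manifolds of equal dimension. On each component of $\Omega$, the number of preimages of a regular value has constant parity. If it is odd, every point of that component has a preimage. If $Z$ and $\Omega$ are connected and oriented, the signed count is a constant $e$, and Poincar\'e duality gives $eH_j(\Omega)\subset G_*H_j(Z)$.

\textbf{T2} (Growth). The volumes of balls in $Y$ have the same growth type as $\pi_1(\M)$ \cite{DK}. A finitely generated group whose growth function $\beta$ satisfies $\liminf_s\beta(s)/s^d<\infty$ for some $d$ has a nilpotent subgroup of finite index \cite{Gromov,vdDW}. A finitely generated torsion-free nilpotent group whose lower central quotients have ranks $r_1,r_2,\dots$ has growth of exact degree $\sum_l l\,r_l$ \cite{DK} and cohomological dimension $\sum_l r_l$ \cite{Brown}.

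\textbf{T3} (Flat manifolds). A torsion-free group containing $\Z^m$ with finite index is the fundamental group of a closed flat $m$-manifold \cite[Sec.~4.2]{Thurston}. A closed manifold homotopy equivalent to a closed flat manifold is homeomorphic to it. This is classical for $m=2$ and follows from geometrization for $m=3$ \cite{KL}. It is proved in \cite[Sec.~11.5]{FQ} for $m=4$ and in \cite{FH} for $m\ge5$.

\begin{lemma}\label{lem:gap}
If $\M$ is aspherical and does not have flat topology, there is $c>0$ such that $\vol B_Y(p,s)\ge cs^{m+1}$ for all $p\in Y$ and $s\ge1$.
\end{lemma}

\begin{proof}
Suppose that no such $c$ exists. By T2, $\pi_1(\M)$ has a nilpotent subgroup $\Gamma$ of finite index and growth degree at most $m$. As the fundamental group of a closed aspherical $m$-manifold, $\Gamma$ is torsion-free and has cohomological dimension $m$. Thus $\sum l\,r_l\le m=\sum r_l$, and $r_l=0$ for $l\ge2$. The commutator subgroup of $\Gamma$ is then finite, hence trivial, and $\Gamma\cong\Z^m$. Aspherical manifolds with isomorphic fundamental groups are homotopy equivalent. By T3, $\M$ has flat topology, a contradiction.
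\end{proof}

\section{Problem Formulation}\label{sec:prob}

\subsection{Virtual and Physical Separation}

Let $(e_1,\dots,e_N)$ minimize $U$. Since $U$ is invariant under orthogonal maps,
\begin{equation}\label{eq:steady}
\omega_i(t)=\omega_*(0)+tv_0+Qe_i,\qquad x_i(t)=f(\omega_i(t))
\end{equation}
solves \eqref{eq:cgvf} for every $Q\in O(k)$. The final pattern can therefore have any orientation.

\begin{example}\label{ex:sphere}
Parametrize the unit sphere by $f(a,b)=(\cos a\cos b,\cos a\sin b,\sin a)$. Choose $Q$ so that $\omega_1-\omega_2$ is parallel to the $b$-axis. Along \eqref{eq:steady}, the virtual distance of robots $1$ and $2$ is constant and exceeds $r$. Nevertheless, they collide at a pole every $\pi$ time units. Periodic collisions also occur for the parametrization in the second simulation of \cite{MOFM}, when $\omega_1-\omega_2$ is parallel to the third axis.
\end{example}

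One might hope to repair this by a better parametrization, by more virtual coordinates, or by another controller. The next definitions allow all three.

\subsection{Ordering-Flexible Laws and Their Margins}

\begin{definition}\label{def:law}
An \emph{ordering-flexible law} for $f$ assigns to each admissible initial state a trajectory on $[0,\infty)$, with the target moving by \eqref{eq:target}, such that the following hold.
\begin{itemize}
\item \textbf{A1.} Each $\omega_i(t)$ is jointly continuous in $t$ and the initial state.
\item \textbf{A2.} $x_i(t)-f(\omega_i(t))\to0$.
\item \textbf{A3.} Either $\omega_i(t)\ne\omega_j(t)$ for all $i\ne j$, all times and all initial states, or the law is \emph{anonymous}: exchanging the initial states of two robots exchanges their trajectories.
\end{itemize}
\end{definition}

Such a law may be centralized, dynamic or time-varying. By Lemma~\ref{lem:cgvf}, the CGVF is one.

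\begin{definition}\label{def:margin}
A law has \emph{margin} $\mu>0$ and \emph{spread} $D<\infty$ on the \emph{range} $\rho\in(0,\infty]$ if the following holds. For every compact set of admissible initial states with $\|\omega_*(0)\|\le\rho$, there is a time $T$ after which all the resulting trajectories satisfy
\[
\|\tw_i(t)\|\le D,\qquad \|f(\omega_i(t))-f(\omega_j(t))\|\ge\mu\quad(i\ne j).
\]
\end{definition}

By A2, a margin $\mu$ gives $\liminf_{t\to\infty}\|x_i-x_j\|\ge\mu$.

\begin{problem}
Find the manifolds on which some parametrization and some ordering-flexible law have a margin on the range $\rho=\infty$. On the other manifolds, find how fast the margin must decay with $\rho$, and how the design can be changed to prevent this.
\end{problem}

\section{Obstruction Analysis}\label{sec:obs}

\subsection{From Control Laws to Tethered Maps}

We first reduce the dynamics to a property of $f$ alone. It says that two virtual points which start together cannot move far apart while their images stay close.

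\begin{definition}
A continuous map $f$ into $\M$ is \emph{$(\rho,b,\delta)$-tethered} if $\|y(1)-z(1)\|\le b$ for all paths $y,z:[0,1]\to B_\rho$ such that $y(0)=z(0)$ and $\|f(y(s))-f(z(s))\|<\delta$ for every $s$.
\end{definition}

A \emph{translate} of $f$ is a map $f(\cdot+Tv_0)$. It has the same derivative bound as $f$.

\begin{lemma}\label{lem:law}
If an ordering-flexible law has margin $\mu$ and spread $D$ on a finite range $\rho>D$, then some translate of $f$ is $(\rho-D,2D,\mu)$-tethered.
\end{lemma}

\begin{proof}
Fix a unit vector $\mathbf e\in\R^k$. For $w\in\bar B_\rho$ and $v\in S^{k-1}$, start from
\[
\omega_*=w,\quad \omega_1=w+rv,\quad \omega_2=w-rv,\quad \omega_i=w+2ir\mathbf e\ \ (i\ge3),\quad x_i=f(\omega_i).
\]
These states form a compact admissible set. Take $T$ from Definition~\ref{def:margin}, put $a_i(w,v)=\omega_i(T)-Tv_0$, and replace $f$ by $f(\cdot+Tv_0)$. Then
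\[
\|a_i(w,v)-w\|\le D,\qquad \|f(a_1(w,v))-f(a_2(w,v))\|\ge\mu .
\]
In particular $a_1\ne a_2$. Let $\sigma(v)$ be the unit vector along $(a_1-a_2)(0,v)$. Under the first alternative of A3, the trajectories give a homotopy from the identity to $\sigma$. Under the second, $\sigma(-v)=-\sigma(v)$, so $\sigma$ has odd degree by Borsuk's theorem. In both cases $\deg\sigma\ne0$.

On $\mathcal Q=\bar B_\rho\times\bar B_1\subset\R^{2k}$, define the continuous map
\[
\Psi(w,sv)=(1-s)(w,w)+s\big(a_1(w,v),a_2(w,v)\big),\qquad 0\le s\le1 .
\]
A pair $(y,z)$ with $\|y\|<\rho-D$ and $\|f(y)-f(z)\|<\mu$ does not belong to $\Psi(\partial\mathcal Q)$. The Brouwer degree of $\Psi$ is therefore constant along paths of such pairs. It is zero when $\|y-z\|>2D$, since such pairs are not in the image.

To find the degree at $(0,0)$, use the coordinates $(y,y-z)$ and the homotopy
\[
\big(w+\tau s(a_1(w,v)-w),\ s(a_1-a_2)(\tau w,v)\big),\qquad 0\le\tau\le1 .
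\]
Its first entry is nonzero when $\|w\|=\rho$, and its second is nonzero when $s=1$. At $\tau=0$ its degree is $\deg\sigma$. So the degree of $\Psi$ is nonzero at $(0,0)$, and hence on the whole diagonal of $B_{\rho-D}$. No path of such pairs can therefore lead from the diagonal to $\|y-z\|>2D$.
\end{proof}

For the CGVF, no uniform settling time needs to be assumed.

\begin{lemma}\label{lem:steady}
Suppose that $\liminf_{t\to\infty}\|x_1-x_2\|\ge\mu>0$ along all the solutions \eqref{eq:steady}, and let $b=\|e_1-e_2\|$. Then, for every finite $\rho$, some translate of $f$ is $(\rho,b,\mu/2)$-tethered.
\end{lemma}

\begin{proof}
Each pair with $\|y-z\|=b$ is $(\omega_1(0),\omega_2(0))$ for some solution \eqref{eq:steady}. Hence $\liminf_t\|f(y+tv_0)-f(z+tv_0)\|\ge\mu$. These functions of $(y,z)$ are Lipschitz uniformly in $t$. By compactness, at some time $T$ they are at least $\mu/2$ on all such pairs in $\bar B_\rho\times\bar B_\rho$. A path from the diagonal to $\|y-z\|>b$ must pass through one of these pairs.
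\end{proof}

\subsection{Parity of Near-Collisions}\label{sec:parity}

In this subsection and in Lemmas~\ref{lem:cover} and~\ref{lem:aspherical}, $f:\R^m\to\M$ is any $C^2$ map that is $(\rho,b,2\delta)$-tethered, with $\rho>10b$. It need not be onto or have bounded derivative.

We first put $f$ in general position. For a small matrix $P\in\R^{n\times m}$, let $f_P(y)=\Pi(f(y)+Py)$ on $\bar B_\rho$. Then $f_P\to f$ in $C^1$ as $P\to0$, so $f_P$ is $(\rho,b,\delta)$-tethered for small $P$. For almost every small $P$,
\begin{equation}\label{eq:generic}
v\mapsto\big(f_P(-\tau v),f_P(v)\big)\ \text{ is transverse to the diagonal of $\M\times\M$ for }\tau=0\text{ and }\tau=1 .
\end{equation}
At $v=0$, this holds because $df_P(0)$ is invertible for almost every $P$. For $v\ne0$, the vector $Pv$ can be varied freely. At a coincidence $f_P(-\tau v)=f_P(v)=p$, a variation $\zeta\in T_p\M$ changes the second entry relative to the first by $(d\Pi_2+\tau d\Pi_1)\zeta$. Both differentials of $\Pi$ are taken near $p$, so this linear map is close to $1+\tau$ times the identity of $T_p\M$. Parametric transversality \cite{Hirsch} now gives \eqref{eq:generic}.

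Fix such a $P$, and let $F:B_\rho\to Y$ be a lift of $f_P$. Consider the open set
\[
\mathcal S=\{(y,z)\in B_\rho\times B_\rho:\ d_Y(F(y),F(z))<\delta\},
\]
and let $\E$ be its component containing the diagonal. The set $\E$ is open, symmetric, and closed in $\mathcal S$. It is path connected, and $d_Y$ dominates the Euclidean distance between the projected points. Tethering therefore gives
\begin{equation}\label{eq:short}
\|y-z\|\le b\qquad\text{for all }(y,z)\in\E .
\end{equation}

\begin{lemma}\label{lem:parity}
Let $\|y\|<\rho-b$ and $d_Y(F(y),p)<\delta$. Then $\{z\in F^{-1}(p):(y,z)\in\E\}$ is nonempty. If $p$ is a regular value of $F$, this set is finite and has odd cardinality.
\end{lemma}

\begin{proof}
The map $(y,z)\mapsto(y,F(z))$ sends $\{(y,z)\in\E:\|y\|<\rho-b\}$ to the connected manifold $\{(y,p):\|y\|<\rho-b,\ d_Y(F(y),p)<\delta\}$. It is proper. Indeed, if the images of a sequence converge in the target, then by \eqref{eq:short} a subsequence converges in $B_\rho\times B_\rho$. Its limit lies in $\mathcal S$, hence in $\E$. By T1 it suffices to find the parity over $(0,F(0))$, which is a regular value by \eqref{eq:generic}.

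On the relatively open set $\{(\tau,v)\in[0,1]\times B_\rho:(-\tau v,v)\in\E\}$, consider the equation $F(-\tau v)=F(v)$. Its solution set is compact, again by \eqref{eq:short} and closedness of $\E$ in $\mathcal S$. The equation is transverse at $\tau=0$ and at $\tau=1$. By homotopy invariance of intersection numbers modulo two, the numbers of solutions at the two ends have the same parity. At $\tau=1$ the solutions are $v=0$ and pairs $\pm v$, so their number is odd. At $\tau=0$ they are the points that we had to count.
\end{proof}

The next lemma uses the simple connectivity of $Y$. Its constant does not depend on the length of the path.

\begin{lemma}\label{lem:tracks}
For each $A\ge1$ there is $\Lambda(A)>0$, depending only on $\M$ and $A$, with the following property. For every Lipschitz path $\gamma:[0,1]\to B_Y(p,A)$ with $\gamma(0)=p$, there is a continuous $H:[0,1]^2\to Y$ such that
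\[
H(0,\cdot)\equiv p,\qquad H(s,0)=p,\qquad H(s,1)=\gamma(s),
\]
and every path $H(s,\cdot)$ is $\Lambda(A)$-Lipschitz.
\end{lemma}

\begin{proof}
We claim that all $2A$-Lipschitz maps $\partial[0,1]^2\to Y$ extend to the square with a common Lipschitz constant $\Lambda(A)$. Their projections to $\M$ are null-homotopic and form a precompact family in the uniform norm. Let $\eta$ be smaller than the radius of the tubular neighborhood, and choose a finite $\eta$-net $\sigma_1,\sigma_2,\dots$ in this family. Each $\sigma_l$ has a Lipschitz extension $\bar\sigma_l$ into $\M$, obtained by approximating a continuous extension relative to the boundary and applying $\Pi$.

If $\sigma$ is within $\eta$ of $\sigma_l$, extend $\sigma-\sigma_l$ by Kirszbraun's theorem, followed by projection onto $\bar B_\eta$, to a $4A$-Lipschitz map $\zeta$ with $\|\zeta\|\le\eta$. Then $\Pi\circ(\bar\sigma_l+\zeta)$ extends $\sigma$ with a Lipschitz constant bounded independently of $\sigma$. Lifting to $Y$ proves the claim.

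Now cut $\gamma$ into pieces that are $1$-Lipschitz after affine reparametrization on $[0,1]$. Join $p$ to each division point by a minimizing geodesic. The constant path at $p$, two consecutive geodesics and one piece of $\gamma$ define a $2A$-Lipschitz map on the boundary of a square. Fill these squares and place them side by side.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $A\ge1$ and $J=2\lceil\Lambda(A)/\delta\rceil$. If $\|y\|<\rho-Jb$, then the component of $y$ in $F^{-1}(B_Y(F(y),A))$ lies within distance $Jb$ of $y$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of chains $(z_0,\dots,z_J)$ with $\|z_0\|<\rho-Jb$ and $(z_{l-1},z_l)\in\E$ for all $l$. Let $\Omega$ be the set of tuples
\[
(z_0,p_1,\dots,p_{J-1},z_J)\in B_{\rho-Jb}\times Y^{J-1}\times B_\rho
\]
for which consecutive terms of $F(z_0),p_1,\dots,p_{J-1},F(z_J)$ are less than $\delta$ apart. Both are manifolds of dimension $m(J+1)$. The map
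\[
G:Z\to\Omega,\qquad G(z_0,\dots,z_J)=(z_0,F(z_1),\dots,F(z_{J-1}),z_J)
\]
is proper by the argument in Lemma~\ref{lem:parity}, since a chain stays within $Jb$ of $z_0$.

We claim that $G$ has odd parity on the component of $(y,F(y),\dots,F(y),y)$. Choose a regular value $p$ of $F$ close to $F(y)$. Then $(y,p,\dots,p,y)$ is a regular value of $G$ in that component. Its preimages are the closed chains based at $y$ whose interior points lie in $F^{-1}(p)$.

Reversal is an involution of this finite set, because $\E$ is symmetric. So the set has the same parity as its subset of palindromes. Since $J$ is even, a palindrome is specified by successive choices of $z_1,\dots,z_{J/2}$. By Lemma~\ref{lem:parity}, each step offers an odd number of choices. The number of palindromes is therefore odd, which proves the claim.

Let $z(s)$ be a polygonal path in $F^{-1}(B_Y(F(y),A))$ with $z(0)=y$. Apply Lemma~\ref{lem:tracks} to $F\circ z$. Since $\Lambda(A)/J<\delta$,
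\[
s\mapsto\Big(y,\ H\big(s,\tfrac1J\big),\dots,H\big(s,\tfrac{J-1}J\big),\ z(s)\Big)
\]
is a path in $\Omega$ starting at $(y,F(y),\dots,F(y),y)$. By T1 its endpoint has a preimage. This preimage is a chain from $y$ to $z(1)$, and \eqref{eq:short} gives $\|z(1)-y\|\le Jb$.
\end{proof}

\subsection{Consequences for the Manifold}

\begin{lemma}\label{lem:cover}
The image $F(B_\rho)$ contains $B_Y(F(0),\delta\rho/(2b))$.
\end{lemma}

\begin{proof}
Let $j=\lceil\rho/b\rceil-1$, so that $jb<\rho$ and $j\ge\rho/(2b)$. Any point of the ball ends a sequence $F(0)=p_0,\dots,p_j$ with steps shorter than $\delta$. Starting from $z_0=0$, Lemma~\ref{lem:parity} successively provides $z_l$ with $F(z_l)=p_l$ and $\|z_l\|\le lb$.
\end{proof}

\begin{lemma}\label{lem:aspherical}
If $\M$ is not aspherical, then $\delta\le C_\M b/\rho$, where $C_\M$ depends only on $\M$.
\end{lemma}

\begin{proof}
The manifold $Y$ is simply connected and not contractible. By the Hurewicz and Whitehead theorems, there is a nonzero class $h\in H_j(Y)$ with $j\ge2$. Since $\M$ is compact, we can choose $A\ge1$ so that every ball $B_Y(p,A)$ contains a deck translate of a fixed cycle representing $h$. Orient $Y$, and put
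\[
\Lambda=\Lambda(A+2),\qquad \ell=2\lceil\Lambda/\delta\rceil b .
\]
Suppose that $\rho>5\ell$. We show that $h=0$.

\emph{Step 1: each local degree annihilates $h$.} For $\|y\|\le4\ell$, let $W(y)$ be the component of $y$ in $F^{-1}(B_Y(F(y),A))$. By Lemma~\ref{lem:bounded} it lies within $\ell$ of $y$, so it has compact closure in $B_\rho$. Hence $F:W(y)\to B_Y(F(y),A)$ is proper. Let $e(y)$ be its degree. By T1, $e(y)$ times a deck translate of $h$ lies in the image of $H_j(W(y))\to H_j(Y)$. This homomorphism factors through $H_j(B_\rho)=0$. Thus
\begin{equation}\label{eq:kill}
e(y)\,h=0 .
\end{equation}

\emph{Step 2: a map near the identity that factors locally through $F$.} Take a smooth locally finite partition of unity $\{\lambda_\nu\}$ on $Y$ with $\operatorname{supp}\lambda_\nu\subset B_Y(p_\nu,1)$. Mark one point in each component of $F^{-1}(B_Y(p_\nu,A+1))$. For $y$ in this open set, let $o_\nu(y)$ be the marked point of its component. Then
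\[
g(y)=\sum_\nu\lambda_\nu(F(y))\,o_\nu(y)
\]
is a $C^2$ map $B_\rho\to\R^m$, where each term is extended by zero.

Let $\|y\|\le4\ell$, and let $I(y)$ be the finite set of indices with $F(y)\in\operatorname{supp}\lambda_\nu$. For $\nu\in I(y)$,
\[
B_Y(F(y),A)\subset B_Y(p_\nu,A+1)\subset B_Y(F(y),A+2).
\]
The second inclusion and Lemma~\ref{lem:bounded} give $\|o_\nu(y)-y\|\le\ell$. Hence $\|g(y)-y\|\le\ell$. The first inclusion shows that $o_\nu$ is constant on $W(y)$. Therefore, on a neighborhood of the whole set $[y]:=W(y)\cap F^{-1}(F(y))$,
\begin{equation}\label{eq:factor}
g=g_y\circ F,\qquad\text{where }\ g_y(q)=\sum_{\nu\in I(y)}\lambda_\nu(q)\,o_\nu(y).
\end{equation}

\emph{Step 3: the local degrees generate $\Z$.} Choose a regular value $\zeta\in B_\ell$ of $g$. Since $\|g(y)-y\|\le\ell$ on $\bar B_{4\ell}$, the degree of $g$ on $B_{4\ell}$ at $\zeta$ is $1$. Each $y$ in the finite set $g^{-1}(\zeta)\cap B_{4\ell}$ has $\|y\|<2\ell$, so $[y]\subset B_{3\ell}$. By \eqref{eq:factor}, all of $[y]$ belongs to this finite set. Two sets $[y]$ are equal or disjoint, so they partition it.

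The chain rule in \eqref{eq:factor} shows that $dg_y(F(y))$ is invertible and that $dF$ is invertible on $[y]$. Thus $[y]$ contributes $\pm e(y)$ to the degree of $g$. Summing over the parts gives $1=\sum\pm e(y)$. By \eqref{eq:kill}, $h=0$, a contradiction.

It follows that $\rho\le10b\lceil\Lambda/\delta\rceil$. Since $\rho>10b$, we have $\Lambda/\delta>1$, and so $\delta\le20\Lambda b/\rho$.
\end{proof}

\begin{proposition}\label{prop:tether}
Let $k\ge m$, and let $f:\R^k\to\M$ be $C^2$ and $(\rho,b,2\delta)$-tethered with $\rho>10b$. Then $k=m$, and the following hold.
\begin{enumerate}
\item[(i)] If $\M$ is not aspherical, then $\delta\le C_\M b/\rho$.
\item[(ii)] If $\|df\|\le L$ and $\M$ does not have flat topology, then $\delta\le C\rho^{-1/(m+1)}$.
\item[(iii)] If $\|df\|\le L$ and $\pi_1(\M)$ has exponential growth, then $\delta\le C\log(2+\rho)/\rho$.
\end{enumerate}
Here $C$ depends only on $\M$, $L$ and $b$.
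\end{proposition}

\begin{proof}
Suppose that $k>m$. Regard $f$ as a map into a slice $\M\times\{\mathrm{pt}\}$ of the closed $k$-manifold $\M\times(S^1)^{k-m}$. It is still tethered. By Lemma~\ref{lem:cover}, arbitrarily small perturbations $f_P$ cover a geodesic ball of radius $5\delta$. This is impossible, because their images lie arbitrarily close to the slice. So $k=m$.

Part (i) is Lemma~\ref{lem:aspherical}. For the other parts, choose $P$ so small that $\|df_P\|\le2L$. With $s=\delta\rho/(2b)$, Lemma~\ref{lem:cover} and the area formula give
\begin{equation}\label{eq:vol}
\vol B_Y(F(0),s)\le(2L)^m\vol B_\rho .
\end{equation}
If $s<1$, then $\delta<2b/\rho$, which suffices. Let $s\ge1$. In (ii), we may assume by (i) that $\M$ is aspherical. Lemma~\ref{lem:gap} and \eqref{eq:vol} then give $s^{m+1}\le C'\rho^m$. In (iii), the left side of \eqref{eq:vol} is at least $ce^{cs}$ for some $c>0$ by T2, so $s\le C'\log(2+\rho)$.
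\end{proof}

\section{Algorithm Design}\label{sec:design}

\subsection{Feasible Parametrizations}

\begin{lemma}\label{lem:flat}
Let $\M$ have flat topology, and let $0<r_1\le r_2$. There are a parametrization $f:\R^m\to\M$ and $\mu>0$ such that $\|f(y)-f(z)\|\ge\mu$ whenever $r_1\le\|y-z\|\le r_2$.
\end{lemma}

\begin{proof}
Take a homeomorphism $\R^m/\Gamma\to\M$, where $\Gamma$ is a discrete group of isometries acting freely and cocompactly. Rescale so that distinct points of an orbit are more than $r_2$ apart. The pairs in question have distinct images and form a compact set modulo $\Gamma$. Their images are therefore at least $3\mu$ apart for some $\mu>0$. Approximate the homeomorphism within $\mu$ by a homotopic smooth map. That map has degree one modulo two, so it is onto. Compose it with the quotient map.
\end{proof}

The other constructions use an auxiliary map. For each $p\in\M$, there is a smooth $f_0:\R^m\to\M$ that equals $p$ outside a ball, such that every continuous map into $\M$ uniformly close enough to $f_0$ is onto. To build it, cover $\M$ by the interiors of finitely many smoothly embedded closed balls. Map disjoint closed balls of $\R^m$ diffeomorphically onto them. On a collar of each, contract the image and move it along a path to $p$. Brouwer degree in the balls shows that nearby maps are onto.

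\begin{lemma}\label{lem:lower}
Fix $L>0$. There is $c>0$ such that, for all large $\rho$, some parametrization with $k=m$ and $\|df\|\le L$ gives the CGVF margin $c/\rho$ and spread $D_0$ on the range $\rho$. If $\M$ is hyperbolic, the margin can be taken to be $c(\log\rho)/\rho$.
\end{lemma}

\begin{proof}
Use orthonormal coordinates $\omega=(s,\xi)\in\R\times\R^{m-1}$ with $s$ along $v_0$, and let $\rho\ge D_0$. By Lemma~\ref{lem:cgvf}, it suffices to separate the images of pairs in the tube $\|\xi\|\le2\rho$ whose distance lies in $[r,2D_0]$.

For a metric on $\M$ specified below, take a unit-speed geodesic $\gamma$ and a parallel orthonormal frame $E^\perp(s)$ normal to it. Fix a smooth compactly supported $\chi:\R^{m-1}\to B_3$ that is the identity on $\bar B_2$. For $a>0$, put
\[
\Theta(s,\xi)=\exp_{\gamma(s)}\big(E^\perp(s)\xi\big),\qquad
f(s,\xi)=\Theta\big(as/\rho,\ a\chi(\xi/\rho)\big).
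\]

In the general case, use the induced metric. The maps $\Theta(s_0+\cdot,\cdot)$ belong to a smooth family indexed by the compact frame bundle, and their differentials at the origin are linear isometries. For a small fixed $a$, they change Euclidean distances on $B_{4a}$ by a factor between $1/2$ and $2$. Hence $\|df\|=O(1/\rho)$, and the pairs in question have images at least $ar/(2\rho)$ apart.

In the hyperbolic case, use the hyperbolic metric and $a=(\log\rho)/6$. Then $\Theta$ lifts to Fermi coordinates on hyperbolic space. This lift is a diffeomorphism whose differential has singular values between $1$ and $\cosh\|\xi\|$. Hence $\|df\|=O(\rho^{-1/2}\log\rho)$. The lifted images of the pairs in question are at distance at least $ar/\rho$ and at most $o(1)$. For large $\rho$ this is below the injectivity radius, so projection to $\M$ preserves the distance. The hyperbolic and Euclidean distances on $\M$ are comparable, which gives the margin.

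It remains to make $f$ onto. Choose a ball $B'$ that misses the tube, centered at a point $(0,\xi_0)$ with $\chi(\xi_0/\rho)=0$. Precompose $f$ with a smooth map that is the identity outside $B'$ and collapses the concentric half-size ball to its center. The result equals $\gamma(0)$ on the smaller ball. Insert there a rescaled copy of $f_0$ with $p=\gamma(0)$. If the radius of $B'$ is large, independently of $\rho$, then $\|df\|\le L$ for all large $\rho$.
\end{proof}

\subsection{Fixed-Ordering Design}

A \emph{frame} at $q\in\M$ is a matrix $E\in\R^{n\times m}$ whose columns form an orthonormal basis of $T_q\M$. Let $P_q=d\Pi(q)$ be the orthogonal projector onto $T_q\M$, and let $\kappa_\M$ bound the derivative of $q\mapsto P_q$. Given $\theta\in(0,1)$, compactness provides $\iota>0$ such that
\begin{equation}\label{eq:iota}
\kappa_\M\iota\le\theta/4,\qquad \|d\Pi(q+Ez)-P_q\|\le\theta/2\quad\text{for all frames and all }\|z\|\le\iota .
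\end{equation}
The map $\psi(z)=\Pi(q+Ez)$ then has differential within $\theta/2$ of $E$. For $z,z'\in\bar B_\iota$, integration along the segment gives
\begin{equation}\label{eq:chart}
(1-\theta)\|z-z'\|\le\|\psi(z)-\psi(z')\|\le d_\M(\psi(z),\psi(z'))\le(1+\theta)\|z-z'\| .
\end{equation}

The next result shows that A3 is essential. It uses prescribed virtual displacements, in the spirit of \cite{YMSC}.

\begin{proposition}\label{prop:fixed}
Every $\M$ has a parametrization with $k=m$ and a law satisfying A1 and A2 that has a margin and a finite spread on the range $\rho=\infty$.
\end{proposition}

\begin{proof}
Parallel transport of a frame along the $f_0$-images of rays from the origin gives a smooth frame $E(\omega)$ at $f_0(\omega)$. Outside a ball it is constant along rays, so its derivatives are bounded. Take $\theta=1/2$, let $\phi(\omega)$ be the first coordinate of $\omega$ multiplied by $\pi/(Nr)$, and put
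\[
f(\omega)=\Pi\Big(f_0(\eta\omega)+\varepsilon E(\eta\omega)\big(\cos\phi(\omega),\sin\phi(\omega),0,\dots,0\big)^{\sf T}\Big).
\]
For small $\varepsilon\le\iota$, this map is onto for every $\eta>0$.

Let $\Delta_i=(2ri,0,\dots,0)^{\sf T}$. The phases $\phi(\omega+\Delta_i)$ are equally spaced on the circle. If $f_0$ and $E$ were frozen at $\eta\omega$, then by \eqref{eq:chart} the points $f(\omega+\Delta_i)$ would be at least $\varepsilon\sin(\pi/N)$ apart. Freezing causes an error $O(\eta)$, uniformly in $\omega$. So for small $\eta$ the points are at least half that far apart. Now use $\dot{\tw}_i=\Delta_i-\tw_i$ and $u_i=df(\omega_i)\dot\omega_i-\Phi_i$. Both $\tw_i-\Delta_i$ and $\Phi_i$ decay as $e^{-t}$, and $f$ is Lipschitz.
\end{proof}

\subsection{Rolling CGVF Design}

To keep the ordering flexible, we let the target carry the chart. Moving a frame by parallel transport, or rolling, is classical \cite{KN}. Transported offsets around a leader were used for prescribed formations in hyperbolic space in \cite{Shukla}. We combine this device with the potential of \cite{MOFM}.

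Let the target follow any $C^1$ route $q(t)$ on $\M$. Starting from a frame at $q(0)$, solve $\dot E=\dot P_qE$, where $\dot P_q=\frac{d}{dt}P_{q(t)}$. This is the equation of parallel transport, so $E(t)$ is a frame at $q(t)$. Fix $\theta\in(0,1)$, take $\iota$ from \eqref{eq:iota}, and set $\varepsilon=\iota/(2NR)$. Fix also a diffeomorphism $S:\R^m\to B_\iota$ that is the identity on $B_{\iota/2}$. The \emph{rolling CGVF}, with $k=m$, is
\begin{equation}\label{eq:roll}
\dot{\tw}_i=-\nabla_iU(\tw),\qquad
\bar x_i=\Pi\big(q+E\,S(\varepsilon\tw_i)\big),\qquad
u_i=\dot{\bar x}_i-(x_i-\bar x_i).
\end{equation}
The term $\dot{\bar x}_i$ is evaluated by the chain rule. Neighbors still exchange only $m$ virtual coordinates, and no geodesic distance is computed. The extra requirement is that the robots know the target's $q$, $\dot q$ and $E$.

\section{Separation and Convergence Analysis}\label{sec:main}

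\begin{theorem}\label{thm:class}
Let $\M\subset\R^n$ be a smooth closed connected manifold of dimension $m\ge2$, and let $N\ge2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\M$ is homeomorphic to a flat manifold.
\item[(b)] There are a parametrization $f:\R^k\to\M$, for some $k$, and $\mu>0$ such that the CGVF \eqref{eq:cgvf} satisfies $\liminf_{t\to\infty}\|x_i-x_j\|\ge\mu$ for all $i\ne j$ and all admissible initial states.
\item[(c)] There are a parametrization $f:\R^k\to\M$, for some $k$, and an ordering-flexible law with a margin and a finite spread on the range $\rho=\infty$.
\end{enumerate}
In (b) and (c), necessarily $k=m$.
\end{theorem}

\begin{proof}
If (a) holds, apply Lemma~\ref{lem:flat} with $r_1=r$ and $r_2=2D_0$. By Lemma~\ref{lem:cgvf}, the CGVF then satisfies (b) and (c).

If (b) or (c) holds, Lemma~\ref{lem:steady} or Lemma~\ref{lem:law} gives fixed $b,\delta>0$ such that, for every large $\rho$, some translate of $f$ is $(\rho,b,2\delta)$-tethered. Proposition~\ref{prop:tether} gives $k=m$. If (a) failed, part (ii) of that proposition would force $\delta=0$ as $\rho\to\infty$.
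\end{proof}

\begin{corollary}\label{cor:hopf}
There is a Lipschitz map $f:\R^m\to\M$ with $\inf_{\|y-z\|=1}\|f(y)-f(z)\|>0$ if and only if $\M$ is homeomorphic to a flat manifold.
\end{corollary}

\begin{proof}
Mollifying such a map and applying $\Pi$ gives a smooth one with bounded derivative and a positive infimum $2\delta$. It is $(\rho,1,2\delta)$-tethered for every $\rho$, so Proposition~\ref{prop:tether}(ii) applies. The converse is Lemma~\ref{lem:flat}.
\end{proof}

\begin{theorem}\label{thm:rates}
Let $\M$ and $N$ be as in Theorem~\ref{thm:class}, and fix $L>0$ and $D\ge D_0$. Let $\mu^*(\rho)$ be the supremum of the margins on the range $\rho$, over all $k$, all parametrizations with $\|df\|\le L$, and all ordering-flexible laws with spread $D$. As $\rho\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $\M$ does not have flat topology, then $\mu^*(\rho)=O(\rho^{-1/(m+1)})$.
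\item[(ii)] If $\M$ is not aspherical, then $\mu^*(\rho)$ has exact order $1/\rho$. The upper bound is $C'_\M D/\rho$, with $C'_\M$ depending only on $\M$.
\item[(iii)] If $\M$ is hyperbolic, then $\mu^*(\rho)$ has exact order $(\log\rho)/\rho$.
\end{enumerate}
In (ii) and (iii), the CGVF attains the optimal order.
\end{theorem}

\begin{proof}
For $\rho>21D$, combine Lemma~\ref{lem:law} with Proposition~\ref{prop:tether}, using the radius $\rho-D$, $b=2D$ and $\delta=\mu/2$. Fundamental groups of closed hyperbolic manifolds have exponential growth by T2. This gives all the upper bounds. Lemma~\ref{lem:lower} gives the lower bounds.
\end{proof}

\begin{example}
For closed surfaces, the order of the best margin is determined by the sign of the Euler characteristic.
\begin{center}
\begin{tabular}{lcc}
\hline
Surface & Euler characteristic & Order of $\mu^*(\rho)$\\
\hline
Sphere, projective plane & positive & $1/\rho$\\
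Torus, Klein bottle & zero & $1$\\
All others & negative & $(\log\rho)/\rho$\\
\hline
\end{tabular}
\end{center}
For the middle row, use a smooth flat covering map in Lemma~\ref{lem:flat}, rescaled so that $\|df\|\le L$. Among closed surfaces in $\R^3$, only tori admit a global margin. In particular, no change of parametrization gives one in Example~\ref{ex:sphere}. The order $1/\rho$ also holds for every $\M$ with finite fundamental group, including $SO(3)$.
\end{example}

\begin{remark}
Theorem~\ref{thm:class} concerns a margin that is uniform in the target's initial virtual coordinates. It does not assert an exact collision for every parametrization, and Lemma~\ref{lem:lower} shows that each bounded range admits some margin. Part (c) does not cover discontinuous laws, or laws that meet the specification only from almost every initial state. For the CGVF, the loss of margin is not caused by saddle points, since Lemma~\ref{lem:steady} uses only formations of minimum energy.
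\end{remark}

\begin{theorem}\label{thm:roll}
Let $\M$ be any smooth closed connected manifold of dimension $m\ge2$ in $\R^n$, and let $\theta\in(0,1)$. For every $C^1$ route $q$ and every admissible initial state, the rolling CGVF \eqref{eq:roll} has the following properties.
\begin{enumerate}
\item[(i)] The robots converge exponentially to $\M$, and $\|\dot x_i-\dot q\|\le\theta\|\dot q\|+o(1)$.
\item[(ii)] The virtual distances always exceed $r$, and $\sum_ic_i\tw_i\to0$.
\item[(iii)] After a finite time,
\[
(1-\theta)\varepsilon\|\omega_i-\omega_j\|\le\|\bar x_i-\bar x_j\|\le d_\M(\bar x_i,\bar x_j)\le(1+\theta)\varepsilon\|\omega_i-\omega_j\| .
\]
In particular $\liminf_{t\to\infty}\|x_i-x_j\|\ge(1-\theta)\varepsilon r$ for $i\ne j$, independently of the route and the initial state.
\item[(iv)] Fix the route, the initial frame and the initial virtual coordinates. Then no collision occurs at any time, for almost all initial positions and also when $x_i(0)=\bar x_i(0)$ for all $i$.
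\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cgvf} and the identity $\sum_i\nabla_iU=\sum_ic_i\tw_i$ give (ii). By the same lemma, $\tw$ approaches the critical set of $U$, so eventually $\|\tw_i\|<NR$. From then on, $z_i:=S(\varepsilon\tw_i)$ equals $\varepsilon\tw_i$, and $\dot z_i\to0$. Since $x_i-\bar x_i$ decays as $e^{-t}$, \eqref{eq:chart} gives (iii).

Next, $\dot{\bar x}_i=d\Pi(q+Ez_i)(\dot q+\dot Ez_i+E\dot z_i)$ and $\|\dot E\|\le\kappa_\M\|\dot q\|$. By \eqref{eq:iota}, $\|\dot{\bar x}_i-\dot q\|\le\theta\|\dot q\|+2\|\dot z_i\|$. This proves (i).

Finally, robots $i$ and $j$ collide at time $t$ exactly when
\[
(x_i-\bar x_i-x_j+\bar x_j)(0)=-e^{t}(\bar x_i-\bar x_j)(t).
\]
The right side traces a $C^1$ curve that does not depend on the initial positions. This curve has measure zero in $\R^n$. It also avoids the origin, by \eqref{eq:chart} and the injectivity of $S$. This proves (iv).
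\end{proof}

\section{Conclusion}\label{sec:con}

On a closed manifold, a continuous ordering-flexible law that works through a fixed parametrization with bounded derivative can have a global margin, in the sense of Definition~\ref{def:margin}, exactly when the topology is flat. On non-aspherical and hyperbolic manifolds we found the exact rate at which the margin is lost, and no law in this class improves on the order attained by the CGVF. For the remaining aspherical manifolds, such as non-flat nilmanifolds, the rate lies between $1/\rho$ and $\rho^{-1/(m+1)}$, and we have not determined it. A chart that rolls with the target removes the obstruction. For a team gathered in a small patch, it makes virtual distance an accurate substitute for geodesic distance on every closed manifold.

\end{document}
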